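\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A gap-free pseudospectral inclusion theorem\\ for FEAST with randomly tilted weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horning and Townsend proved that the $\epsilon$-pseudospectrum of the small matrix formed by FEAST lies in the $2\epsilon$-pseudospectrum of the operator $\cL$, provided that the iterate is close to an invariant subspace of the same dimension. We remove this hypothesis by multiplying the quadrature weight at each node $z_j$ by $1+tz_j$, where $t$ is drawn once from a disk. For any closed $\cL$, after $k$ exact steps with $m$ columns, the inclusion holds with probability at least $1-\delta$ with $\sqrt{\epsilon^2+Cm/(\delta k)}$ in place of $2\epsilon$. Here $C$ depends only on the disk and on the norm of $\cL$ on the current subspace. For small tilts this norm stays bounded if $\cL$ is bounded or similar to a normal operator, and for a broad class of non-normal operators with compact resolvent. The dependence on $m$, $\delta$, and $k$ is sharp. The additional term can be replaced by one that tends to zero almost surely when $\cL$ is normal, but not in general.
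\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns eigenvalue problems of the form
\begin{equation}\label{eq:evp}
\cL u=\lambda u,\qquad u\in\cD(\cL),
\end{equation}
where $\cL$ is a closed, densely defined operator on a complex Hilbert space $\cH$, such as a differential operator with boundary conditions. We write $\lambda(\cL)$ for its spectrum and
\[
\lambda_\epsilon(\cL)=\lambda(\cL)\cup\{z\notin\lambda(\cL):\|(z\cI-\cL)^{-1}\|>1/\epsilon\}
\]
for its $\epsilon$-pseudospectrum~\cite{TE}. Unless stated otherwise, $\cL$ need not be normal and its spectrum need not be discrete.

Horning and Townsend~\cite{HT} extended the FEAST eigensolver~\cite{Polizzi} to~\eqref{eq:evp}. Their algorithm repeatedly applies a rational filter $s(\cL)$ to $m$ functions, computes an orthonormal basis $\hat Q$ of the result, and forms the $m\times m$ matrix $\hat Q^*\cL\hat Q$. Its stability rests on a pseudospectral inclusion theorem~\cite[Theorem~5.2]{HT}: if $Q$ is an orthonormal basis of an $m$-dimensional invariant subspace in $\cD(\cL)\cap\cD(\cL^*)$ and
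\begin{equation}\label{eq:HThyp}
\|\hat Q-Q\|\bigl(\|\cL^*Q\|+\|\cL Q\|+\|\cL(\hat Q-Q)\|\bigr)<\epsilon/2,
\end{equation}
then
\begin{equation}\label{eq:HT}
\lambda_\epsilon(\hat Q^*\cL\hat Q)\subset\lambda_{2\epsilon}(\cL).
\end{equation}
To obtain~\eqref{eq:HThyp} for the iterates, they assume that $\cL$ is normal and that $s(\cL)$ has a dominant eigenspace of dimension exactly $m$. This requires a gap in the filtered spectrum at position $m$. In practice, $m$ is an overestimate of the number of wanted eigenvalues, and there is no reason for a gap to occur there.

Without the gap,~\eqref{eq:HT} can fail at every step. Take
\begin{equation}\label{eq:example}
-u''=\lambda u,\qquad u(0)=u(\pi)=0,
\end{equation}
with eigenvalues $1,4,9,\dots$, and the search region $|z-5|<2$. The trapezoidal rule with an even number $\ell$ of nodes, placed symmetrically off the real axis, gives $s(z)=1/(1+((z-5)/2)^\ell)$. Since $s(1)=s(9)$, the span of $\sin 2x$ and $\sin x+\sin 3x$ is fixed by the iteration. The Ritz values remain $4$ and $5$, so~\eqref{eq:HT} never holds for $\epsilon\le 1/2$.

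We show that one random parameter removes the need for a gap. Each weight $w_j$ is replaced by $w_j(1+tz_j)$, where $z_j$ is the corresponding node and the \emph{tilt} $t$ is drawn once, uniformly from a disk of radius $\tau$. The nodes and the number of shifted solves per step do not change. Let $Q_k$ be the orthonormal basis after $k$ steps and let $L_k=Q_k^*\cL Q_k$. As in~\cite{HT}, we assume exact solves and linearly independent filtered columns. Our results are the following.
\begin{itemize}
\item[(1)] For every closed $\cL$ and every starting block, with probability at least $1-\delta$,
\[
\lambda_\epsilon(L_k)\subset\lambda_{\sqrt{\epsilon^2+\eta^2}}(\cL)\quad\text{for all }\epsilon>0,\qquad
\eta=\frac{\|(\cI+t\cL)Q_k\|^2}{\tau}\sqrt{\frac{m}{\delta(k+1)}}
\]
(Theorem~\ref{thm:main}). No invariant subspace enters the statement. For small $\tau$, the computable factor $\|(\cI+t\cL)Q_k\|$ is bounded in $k$ for bounded operators, for operators similar to normal ones, and for operators with compact resolvent under a completeness condition (Lemma~\ref{lem:bounded}). The rate is sharp (Theorem~\ref{thm:lower}).
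\item[(2)] If $\cL$ is similar to a normal operator, with any spectrum, then for almost every $t$ and every $\epsilon>0$ the inclusion~\eqref{eq:HT} holds for all large $k$, and $2$ may be replaced by any number greater than $1$ (Theorem~\ref{thm:normal}). This is false for general bounded operators (Theorem~\ref{thm:irregular}).
\item[(3)] Suppose that the wanted invariant subspace has dimension $d\le m$, is dominant for the filter, and is fully represented in the starting block, and that one of the cases of Lemma~\ref{lem:bounded} applies. Then, for small $\tau$ and with probability $1-O(1/k)$, there are exactly $d$ Ritz values in the search region and their Ritz subspace has geometrically small error (Theorem~\ref{thm:over}). For $d=m$ no randomness is needed, and we recover~\eqref{eq:HT} for the iterates without assuming normality.
\end{itemize}

Existing analyses of contour integral eigensolvers concentrate on an isolated target eigenspace. This is the setting for matrices in~\cite{TP,KPT}, for discretized self-adjoint and non-self-adjoint operators in~\cite{GGO,GP}, and for nonlinear problems in~\cite{CT,KLRSS}. Spurious Ritz values from the surplus columns are a known difficulty~\cite{Kramer}, usually handled by detecting and discarding them~\cite{KPT,JL}. The general Rayleigh--Ritz theory of Jia and Stewart~\cite{JS} obtains convergence of Ritz subspaces under a uniform separation hypothesis, and Shao~\cite{Shao} avoids that hypothesis for a target eigenpair by randomizing the test space. Gap-free estimates are classical for the largest eigenvalue of a positive definite matrix~\cite{KW}. For non-normal matrices, Banks, Garza-Vargas, and Srivastava~\cite{BGS} use bounds on eigenvalue gaps and eigenvector conditioning, which can be enforced, with dependence on the dimension, by perturbing the matrix. We know of no earlier result that controls the pseudospectra of the whole FEAST matrix without a gap.

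The proof of (1) views the $k$th subspace as a rational curve in a Grassmannian, parametrized by $t$. The area of this curve is proportional to its degree, which is $O(mk)$; this is a classical fact of complex geometry~\cite{GH}. The speed of the curve is roughly $k$ times the residual, so the mean square residual is $O(m/k)$. A related link between the Fubini--Study metric on families of Krylov subspaces and Arnoldi coefficients appears in~\cite{Miura}.

Section~\ref{sec:feast} sets up the tilted iteration, and section~\ref{sec:main} proves the inclusion theorem. Section~\ref{sec:conv} treats normal operators and oversampling. Section~\ref{sec:sharp} shows that the results are sharp.

\section{FEAST with tilted weights}\label{sec:feast}
We use quasimatrix notation, as in~\cite{HT}.\footnote{A quasimatrix with $m$ columns is a linear map $U:\CC^m\to\cH$. Its operator norm is $\|U\|$, and $\|U\|_F^2=\tr(U^*U)$. If $U$ has rank $m$, then $U^+=(U^*U)^{-1}U^*$, and $UU^+$ is the orthogonal projector onto its range.} The iteration has three parts.
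\begin{itemize}
\item[(i)] \textbf{Filter.} Fix distinct nodes $z_1,\dots,z_\ell\notin\lambda(\cL)$ and nonzero weights with $\sum_jw_j=0$. This condition holds for every quadrature rule on a closed contour that integrates constants exactly. Set
\begin{equation}\label{eq:filter}
s(z)=\sum_{j=1}^\ell\frac{w_j}{z_j-z},\qquad
s_t(z)=\sum_{j=1}^\ell\frac{w_j(1+tz_j)}{z_j-z}=(1+tz)s(z),
\end{equation}
and $\cB_t=s_t(\cL)$. Since $\cL s(\cL)=\sum_jw_jz_j(z_j\cI-\cL)^{-1}$, the operator $s(\cL)$ maps $\cD(\cL^n)$ into $\cD(\cL^{n+2})$. Both $\cB_t$ and $\cL\cB_t$ are bounded and affine in $t$, and $\cB_t^k=(\cI+t\cL)^ks(\cL)^k$.

\item[(ii)] \textbf{Subspaces.} Let $F:\CC^m\to\cH$ be a starting block, fixed before $t$ is drawn. Throughout, we assume that $s(\cL)^kF$ has rank $m$ for every $k$. This is automatic if $F$ has rank $m$ and no zero of $s$ is an eigenvalue of $\cL$. After $k$ steps the subspace is
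\[
\cV_k(t)=\range(\cB_t^kF).
\]
For each $k$ it has dimension $m$ for all but finitely many $t$, which we disregard. Let $Q_k=Q_k(t)$ be an orthonormal basis of $\cV_k(t)$.

\item[(iii)] \textbf{Rayleigh--Ritz projection.} For $k\ge1$, the projected matrix and the residual are
\[
L_k=Q_k^*\cL Q_k,\qquad E_k=\cL Q_k-Q_kL_k=(\cI-Q_kQ_k^*)\cL Q_k.
\]
The pseudospectra of $L_k$ and the norms of $E_k$ do not depend on the choice of basis.
\end{itemize}

This is the subspace iteration underlying~\cite[Algorithm~4.1]{HT}, run with the weights $w_j(1+tz_j)$. We draw $t$ uniformly from the disk $D(t_0,\tau)=\{t:|t-t_0|\le\tau\}$. The natural center is $t_0=0$.

Allowing other centers covers filters whose weights do not sum to zero, such as the half-plane filter of~\cite{HT}. Indeed, such a filter $\tilde s$, with $\ell\ge2$ nonzero weights $\tilde w_j$, has a finite zero $\zeta$. After a translation we may assume $\zeta\ne0$. With $t_0=-1/\zeta$, the weights $w_j=\tilde w_j/(1+t_0z_j)$ sum to $-\zeta\tilde s(\zeta)=0$, and $\tilde s=s_{t_0}$.

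Residuals control pseudospectra through a standard observation, familiar from the Arnoldi method~\cite{TT}.

\begin{lemma}\label{lem:residual}
Let $\hat Q:\CC^m\to\cD(\cL)$ have orthonormal columns, let $\hat L=\hat Q^*\cL\hat Q$, and suppose that $\|\cL\hat Q-\hat Q\hat L\|\le\eta$. Then $\lambda_\epsilon(\hat L)\subset\lambda_{\sqrt{\epsilon^2+\eta^2}}(\cL)$ for all $\epsilon>0$.
\end{lemma}
\begin{proof}
If $z\in\lambda_\epsilon(\hat L)$, there is a unit vector $x$ with $\|(zI-\hat L)x\|<\epsilon$. The residual is orthogonal to $\range(\hat Q)$, so
\[
\|(z\cI-\cL)\hat Qx\|^2=\|(zI-\hat L)x\|^2+\|(\cL\hat Q-\hat Q\hat L)x\|^2<\epsilon^2+\eta^2.\qedhere
\]
\end{proof}

\section{Pseudospectral inclusion without a gap}\label{sec:main}
We estimate the residual on average over $t$, without asking whether the subspaces $\cV_k(t)$ converge.

\subsection{Polynomial families of subspaces}
Write $\partial=\partial/\partial t$ and $\bar\partial=\partial/\partial\bar t$, and let $dA$ be area measure. The first lemma is the classical relation between the area and the degree of a rational curve~\cite{GH}. We include a proof in the form that we need.

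\begin{lemma}\label{lem:area}
Let $U(t):\CC^m\to\cH$ be a polynomial in $t$ of degree at most $n$, with $U(0)$ of rank $m$. Then $U(t)$ has rank $m$ outside a finite set $S$. For $t\notin S$ put
\[
\kappa_U(t)=\|(\cI-UU^+)U'(U^*U)^{-1/2}\|_F^2.
\]
Then,
\begin{itemize}
\item[1)] $\kappa_U=\partial\bar\partial\log\det(U^*U)$,
\item[2)] $\frac1\pi\int_\CC\kappa_U\,dA\le mn$, and
\item[3)] $\frac1\pi\int_{|t|\le r}\kappa_U\,dA\le r\max_{|t|=r}|\tr(U^+U')|$ whenever the circle $|t|=r$ misses $S$.
\end{itemize}
\end{lemma}
\begin{proof}
The coefficients of $U$ span a finite-dimensional space, so in an orthonormal basis $U$ is a matrix polynomial. Its $m\times m$ minors are polynomials of degree at most $mn$, not all zero. Write them as $gp_\alpha$, where $g$ is their greatest common divisor. Then $S$ is the zero set of $g$.

Let $H=U^*U$. Since $\partial H=U^*U'$ and $\bar\partial H=(U')^*U$, we have $\partial\log\det H=\tr(U^+U')$ and
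\[
\bar\partial\partial\log\det H=\tr\bigl(H^{-1}(U')^*U'\bigr)-\tr\bigl(H^{-1}(U')^*UH^{-1}U^*U'\bigr)=\kappa_U.
\]
This proves 1).

By the Cauchy--Binet formula, $\det H=|g|^2e^\phi$, where $\phi=\log\sum_\alpha|p_\alpha|^2$ is smooth on all of $\CC$. Off $S$ we have $\kappa_U=\partial\bar\partial\phi=\frac14\Delta\phi$. Green's formula therefore gives
\begin{equation}\label{eq:green}
\frac1\pi\int_{|t|\le r}\kappa_U\,dA=\frac1{2\pi}\int_0^{2\pi}{\rm Re}\bigl(t\,\partial\phi(t)\bigr)\Big|_{t=re^{i\theta}}\,d\theta.
\end{equation}
As $|t|\to\infty$, the quantity $t\,\partial\phi=\sum_\alpha tp_\alpha'\overline{p_\alpha}/\sum_\alpha|p_\alpha|^2$ tends uniformly to $\max_\alpha\deg p_\alpha\le mn$. This proves 2). Finally, $\partial\phi=\tr(U^+U')-g'/g$. The mean of $tg'/g$ over the circle is the number of enclosed zeros of $g$, which is nonnegative. Hence~\eqref{eq:green} also gives 3).
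\end{proof}

The next lemma converts $\kappa_U$ into a residual.

\begin{lemma}\label{lem:pencil}
Let $Q,W:\CC^m\to\cH$ with $Q^*Q=I$. Let $M=\alpha_1Q+\beta_1W$ and $N=\alpha_2Q+\beta_2W$, where $\beta_1\ne0$ and $\alpha_1\beta_2-\alpha_2\beta_1=1$. If $M$ has rank $m$, then
\[
\|(\cI-QQ^*)W\|_F\le\|M\|^2\,\|(\cI-MM^+)N(M^*M)^{-1/2}\|_F.
\]
\end{lemma}
\begin{proof}
The columns of $Q_M=M(M^*M)^{-1/2}$ are orthonormal, so
\[
\|(\cI-MM^+)Q\|_F^2=m-\|Q^*Q_M\|_F^2=\|(\cI-QQ^*)Q_M\|_F^2.
\]
Substitute $Q=\beta_2M-\beta_1N$ on the left and $(\cI-QQ^*)M=\beta_1(\cI-QQ^*)W$ on the right. After canceling $|\beta_1|$, we obtain
\[
\|(\cI-MM^+)N\|_F=\|(\cI-QQ^*)W(M^*M)^{-1/2}\|_F.
\]
Now apply the inequality $\|X\|_F\le\|M\|\,\|X(M^*M)^{-1/2}\|_F$, first to $X=(\cI-QQ^*)W$ and then to $X=(\cI-MM^+)N$.
\end{proof}

\subsection{The inclusion theorem}
We apply the two lemmas to the $k$th iterate multiplied by one more factor $\cI+t\cL$. The extra factor produces the residual of $\cL$ itself, and it spares us from inverting $\cI+t\cL$.

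\begin{theorem}\label{thm:main}
Let $\cL$ be a closed, densely defined operator, let $s$ and $F$ be as in section~\ref{sec:feast}, and let $k\ge1$. Then
\begin{equation}\label{eq:integral}
\frac1\pi\int_\CC\frac{\|E_k(t)\|_F^2}{\|(\cI+t\cL)Q_k(t)\|^4}\,dA(t)\le\frac m{k+1}.
\end{equation}
If $t$ is uniform on $D(t_0,\tau)$ and $0<\delta<1$, then with probability at least $1-\delta$ we have $\|E_k\|_F\le\eta$ and
\begin{equation}\label{eq:inclusion}
\lambda_\epsilon(L_k)\subset\lambda_{\sqrt{\epsilon^2+\eta^2}}(\cL)\qquad\text{for all }\epsilon>0,
\end{equation}
where
\begin{equation}\label{eq:eta1}
\eta=\frac{\|(\cI+t\cL)Q_k\|^2}{\tau}\sqrt{\frac m{\delta(k+1)}}.
\end{equation}
If $t_0=0$, $\|\cL Q_k(t)\|\le\Lambda$ on $D(0,\tau)$, and $\tau\Lambda\le1/4$, then the same statement holds with
\begin{equation}\label{eq:eta2}
\eta=2\sqrt{\frac{m\Lambda}{\delta\tau(k+1)}}.
\end{equation}
\end{theorem}
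\begin{proof}
The quasimatrix $G=s(\cL)^kF$ has rank $m$, and its columns lie in $\cD(\cL^{2k})\subset\cD(\cL^{k+1})$. Hence
\begin{equation}\label{eq:U}
U(t)=(\cI+t\cL)^{k+1}G=(\cI+t\cL)\cB_t^kF
\end{equation}
satisfies the hypotheses of Lemma~\ref{lem:area} with $n=k+1$, and $U'(t)=(k+1)\cL\cB_t^kF$.

Fix $t\notin S$ with $t\ne0$, and write $\cB_t^kF=Q_kR$ with $R$ invertible. Put $M=(\cI+t\cL)Q_k$ and $N=\cL Q_k$. Then $U=MR$, $U'=(k+1)NR$, and $R(U^*U)^{-1}R^*=(M^*M)^{-1}$. Consequently,
\[
\kappa_U(t)=(k+1)^2\,\|(\cI-MM^+)N(M^*M)^{-1/2}\|_F^2.
\]
Lemma~\ref{lem:pencil}, with $W=\cL Q_k$ and $(\alpha_1,\beta_1,\alpha_2,\beta_2)=(1,t,0,1)$, gives
\begin{equation}\label{eq:pointwise}
\|E_k(t)\|_F^2\le\|(\cI+t\cL)Q_k(t)\|^4\,\frac{\kappa_U(t)}{(k+1)^2}.
\end{equation}
Now~\eqref{eq:integral} follows from part 2) of Lemma~\ref{lem:area}. For $t$ uniform on $D(t_0,\tau)$, the integrand of~\eqref{eq:integral} thus has expectation at most $m/(\tau^2(k+1))$. Markov's inequality and Lemma~\ref{lem:residual} give the claim with~\eqref{eq:eta1}.

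Under the hypotheses of the last statement, $\|M\|\le5/4$ and $\|M^+\|\le4/3$ on $D(0,\tau)$. Therefore
\[
|\tr(U^+U')|=(k+1)|\tr(M^+N)|\le\tfrac43(k+1)m\Lambda.
\]
Apply part 3) of Lemma~\ref{lem:area} along radii $r\uparrow\tau$ whose circles miss $S$. Together with~\eqref{eq:pointwise}, this yields
\[
\mathbb E\,\|E_k\|_F^2\le\Bigl(\frac54\Bigr)^4\,\frac43\,\frac{m\Lambda}{\tau(k+1)}\le\frac{4m\Lambda}{\tau(k+1)}.
\]
Markov's inequality and Lemma~\ref{lem:residual} give the claim with~\eqref{eq:eta2}.
\end{proof}

Theorem~\ref{thm:main} involves no spectral gap, eigenvector condition number, or angle between $F$ and an eigenspace. It applies even if $\cL$ has no eigenvalues, in which case no $Q$ is available for~\eqref{eq:HThyp}. It is also a backward error statement for all $m$ Ritz values at once: since $(\cL-E_kQ_k^*)Q_k=Q_kL_k$, they are eigenvalues of a single perturbation of $\cL$ of norm at most $\eta$.

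Like~\eqref{eq:HThyp}, the bound~\eqref{eq:eta1} depends on the size of $\cL$ on the computed subspace. This dependence disappears if one compresses a resolvent instead.

\begin{corollary}\label{cor:resolvent}
In the setting of Theorem~\ref{thm:main}, let $z_0\notin\lambda(\cL)$ and $\cT=(z_0\cI-\cL)^{-1}$. With probability at least $1-\delta$, we have $\lambda_\epsilon(Q_k^*\cT Q_k)\subset\lambda_{\sqrt{\epsilon^2+\eta^2}}(\cT)$ for all $\epsilon>0$, where
\[
\eta=\frac{\bigl(\|\cT\|+(|t_0|+\tau)\|\cL\cT\|\bigr)^2}{\tau}\sqrt{\frac m{\delta(k+1)}}.
\]
\end{corollary}
\begin{proof}
Repeat the preceding proof with $\cT U(t)$ in place of $U(t)$ and with $W=\cT Q_k$. Since $\cL\cT=z_0\cT-\cI$, we now have
\[
M=(\cI+t\cL)\cT Q_k=-tQ_k+(1+tz_0)W,\qquad N=\cL\cT Q_k=-Q_k+z_0W.
\]
Lemma~\ref{lem:pencil} applies whenever $1+tz_0\ne0$. Thus $\|(\cI-Q_kQ_k^*)\cT Q_k\|_F^2/\|M\|^4$ has expectation at most $m/(\tau^2(k+1))$. Use $\|M\|\le\|\cT\|+|t|\,\|\cL\cT\|$, Markov's inequality, and Lemma~\ref{lem:residual} for $\cT$.
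\end{proof}

\subsection{A uniform bound for $\cL Q_k$}
Boundedness of $\|\cL Q_k\|$ is stated in~\cite[Lemma~5.3]{HT} for normal operators with a dominant eigenspace of dimension $m$. We need it without that gap. Let $\rho(\cdot)$ denote the spectral radius. We shall use the following fact about a bounded operator $\cA_0$:
\begin{equation}\label{eq:powers}
\text{if }\rho(\cA_0)<r,\text{ then }\|\cA^k\|\le Cr^k\text{ for all }k\ge0\text{ and all }\cA\text{ near }\cA_0.
\end{equation}
To see this, choose $n$ with $\|\cA_0^n\|<r^n$, note that this inequality persists in a norm neighborhood of $\cA_0$, and divide $k$ by $n$ with remainder.

\begin{lemma}\label{lem:bounded}
Fix $t_0\in\CC$ and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\cL$ is bounded.
\item[(b)] $\cL$ is similar to a normal operator and $\cB_{t_0}F$ has rank $m$.
\item[(c)] Some circle $|z|=r>0$ misses $\lambda(\cB_{t_0})$, and $\Pi F$ has rank $m$, where $\Pi$ is the spectral projector of $\cB_{t_0}$ for $|z|>r$.
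\end{itemize}
Then there are $\tau_0>0$ and $\Lambda<\infty$ such that $\|\cL Q_k(t)\|\le\Lambda$ for all $k\ge1$ and $t\in D(t_0,\tau_0)$.
\end{lemma}
\begin{proof}
Case (a) is immediate. In the other cases it suffices to find $c>0$ such that
\begin{equation}\label{eq:below}
\|\cB_tu\|\ge c\|u\|\qquad\text{for all }u\in\cV_k(t),\ k\ge0,\text{ and }t\text{ near }t_0.
\end{equation}
Indeed, every element of $\cV_{k+1}(t)$ has the form $\cB_tu$ with $u\in\cV_k(t)$, and then $\|\cL\cB_tu\|\le c^{-1}\|\cL\cB_t\|\,\|\cB_tu\|$.

In case (b), pass to an equivalent inner product in which $\cL$, and hence $\cB_t$, is normal. The rank condition gives~\eqref{eq:below} for $k=0$. By normality,
\[
\|\cB_tu\|^2\le\|u\|\,\|\cB_t^*\cB_tu\|=\|u\|\,\|\cB_t^2u\|.
\]
So $\|\cB_tu\|\ge c\|u\|$ implies $\|\cB_t^2u\|\ge c\|\cB_tu\|$, and~\eqref{eq:below} follows by induction.

In case (c), $\Pi$ commutes with every $\cB_t$. Apply~\eqref{eq:powers} to $\cB_{t_0}$ on $\ker\Pi$ and to its inverse on $\range(\Pi)$. For $t$ near $t_0$ and all $v\in\cH$, this gives
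\[
\|\cB_t^k(\cI-\Pi)v\|\le Cr^k\|v\|,\qquad\|\cB_t^k\Pi v\|\ge C^{-1}r^k\|\Pi v\|.
\]
Since $\Pi F$ has rank $m$, there is a $C'$ with $\|v\|\le C'\|\Pi v\|$ on $\range(F)$. Hence every $u=\cB_t^kv\in\cV_k(t)$ satisfies $\|u\|\le(1+C^2C')\|\Pi u\|$. Combining this with $\|\Pi\|\,\|\cB_tu\|\ge\|\cB_t\Pi u\|\ge C^{-1}r\|\Pi u\|$ proves~\eqref{eq:below}.
\end{proof}

For $t_0=0$, the rank condition in (b) is part of our standing assumption. In (c), the circle may be arbitrarily small and the rank of $\Pi$ may exceed $m$.

In particular, (c) holds for \emph{every} starting block if $\cL$ has compact resolvent, the generalized eigenfunctions of $\cL^*$ have dense span, and $s_{t_0}$ vanishes at no eigenvalue. In that case $\cB_{t_0}$ is compact, so arbitrarily small circles miss its spectrum. A vector annihilated by all the corresponding projectors $\Pi$ is annihilated by the spectral projector of each eigenvalue of $\cL$. It is then orthogonal to the generalized eigenfunctions of $\cL^*$, and so it is zero. The kernels of $\Pi F$ are therefore nested subspaces of $\CC^m$ with trivial intersection, and one of them is trivial.

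\begin{corollary}\label{cor:prob}
Under the hypotheses of Lemma~\ref{lem:bounded}, let $t$ be uniform on $D(t_0,\tau)$ with $\tau\le\tau_0$. For all $k\ge1$ and $\eta>0$,
\begin{equation}\label{eq:tail}
\mathbb P\bigl(\|E_k\|>\eta\bigr)\le\frac{m\,(1+(|t_0|+\tau)\Lambda)^4}{\tau^2\eta^2(k+1)}.
\end{equation}
In particular, $\lambda_\epsilon(L_k)\subset\lambda_{2\epsilon}(\cL)$ with probability $1-O(1/(\epsilon^2k))$.
\end{corollary}
\begin{proof}
Insert $\|(\cI+t\cL)Q_k\|\le1+(|t_0|+\tau)\Lambda$ in~\eqref{eq:integral} and apply Markov's inequality. Then take $\eta=\sqrt3\,\epsilon$ in Lemma~\ref{lem:residual}.
\end{proof}

\section{Convergence of the tilted iteration}\label{sec:conv}
Corollary~\ref{cor:prob} describes one step at a time, and its error decays algebraically. We now give two refinements. For normal operators, the whole sequence of residuals tends to zero. For a dominant target subspace, the algebraic rate affects only the failure probability, while the error decays geometrically.

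\subsection{Normal operators with arbitrary spectrum}
The bounds in~\eqref{eq:tail} are not summable in $k$, so almost sure convergence needs a separate argument. We use the familiar envelope principle: where a supremum of smooth functions is differentiable, all maximizers have the same gradient.

\begin{theorem}\label{thm:normal}
Let $\cL$ be similar to a normal operator, and let $s$ and $F$ be as in section~\ref{sec:feast}. Then $\|E_k(t)\|\to0$ as $k\to\infty$ for almost every $t\in\CC$. For each such $t$, each $\epsilon>0$, and each $c>1$, we have $\lambda_\epsilon(L_k)\subset\lambda_{c\epsilon}(\cL)$ for all sufficiently large $k$.
\end{theorem}
\begin{proof}
The second claim follows from the first by Lemma~\ref{lem:residual}. The norm $\|E_k\|$ is the maximum of $\dist(\cL u,\cV_k)$ over unit vectors $u\in\cV_k$, so it changes by a bounded factor under an equivalent inner product. We may therefore assume that $\cL$ is normal.

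By the spectral theorem, we may take $\cL$ to be multiplication by a function $\xi:Y\to\lambda(\cL)$ on $L^2(Y,\mu)$. The columns $f_1,\dots,f_m$ of $F$ are supported on a $\sigma$-finite set, to which we restrict. Let $\nu$ be the image of the finite measure $\frac1{m!}|\det[f_i(y_j)]|^2\,d\mu(y_1)\cdots d\mu(y_m)$ under $y\mapsto(\xi(y_1),\dots,\xi(y_m))$, and let $X\subset\lambda(\cL)^m$ be its support. Expanding the determinants (Andr\'eief's identity) gives, for bounded Borel functions $g$ on $\lambda(\cL)$,
\begin{equation}\label{eq:andreief}
\det\bigl((g(\cL)F)^*g(\cL)F\bigr)=\int_X\prod_{i=1}^m|g(x_i)|^2\,d\nu(x).
\end{equation}

For $x\in X$, define polynomials in $t$ by
\[
a_x(t)=\prod_i(1+tx_i),\qquad p_x(t)=a_x(t)\prod_is(x_i),\qquad h_x(t)=a_x(t)p_x(t)^k.
\]
The function $(1+|z|)^2s(z)$ is bounded on $\lambda(\cL)$, so the coefficients of $p_x$ and $h_x$ are bounded in $x$. For $U$ in~\eqref{eq:U}, identity~\eqref{eq:andreief} reads $\det(U^*U)=\|h\|^2_{L^2(\nu)}$. Regard $h$ as a quasimatrix with one column in $L^2(\nu)$. Part 1) of Lemma~\ref{lem:area} shows that
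\[
\kappa_U=\kappa_h=\min_{b\in\CC}\|h'-bh\|^2/\|h\|^2.
\]
Since $h_x'=(k+1)a_x'p_x^k$, it follows that for every $b\in\CC$,
\begin{equation}\label{eq:variance}
\frac{\kappa_U(t)}{(k+1)^2}\le\frac{\int_X|a_x'-ba_x|^2|p_x|^{2k}\,d\nu}{\int_X|a_x|^2|p_x|^{2k}\,d\nu}.
\end{equation}

The function $\Phi(t)=\sup_{x\in X}|p_x(t)|^2$ is locally Lipschitz. By Rademacher's theorem, it is differentiable almost everywhere as a function of two real variables. Fix $t\ne0$ at which $\Phi$ is differentiable and the quasimatrices~\eqref{eq:U} have rank $m$ for all $k$. Almost every $t$ qualifies, and $\Phi(t)>0$. Since $p_x(t)\to0$ as $|x|\to\infty$ in $X$, the sets
\[
K_\theta=\{x\in X:|p_x(t)|^2\ge\theta\Phi(t)\},\qquad0<\theta\le1,
\]
are compact and nonempty. If $x\in K_1$, the nonnegative function $\Phi-|p_x|^2$ vanishes at $t$, so $\partial\Phi(t)=p_x'(t)\overline{p_x(t)}$. Thus
\[
\frac{a_x'(t)}{a_x(t)}=\frac{p_x'(t)}{p_x(t)}=\frac{\partial\Phi(t)}{\Phi(t)}=:b\qquad\text{for all }x\in K_1.
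\]

Let $\beta>0$. By compactness there is a $\theta<1$ such that $|a_x'-ba_x|\le\beta|a_x|$ on $K_\theta$. The part of the numerator over $K_\theta$ then contributes at most $\beta^2$ to~\eqref{eq:variance}. Since $(a_x'-ba_x)p_x$ is bounded on $X$, the rest of the numerator is $O((\theta\Phi(t))^k)$.

Choose $\theta'\in(\theta,1)$. The set $K_{\theta'}$ contains a nonempty relatively open subset of $X$, so it has positive measure, and $|a_x|$ has a positive minimum on it. The denominator is therefore at least a positive constant times $(\theta'\Phi(t))^k$. Hence the upper limit of~\eqref{eq:variance} is at most $\beta^2$, and so $\kappa_U(t)/(k+1)^2\to0$. Finally, Lemma~\ref{lem:bounded}(b) with $t_0=t$ bounds $\|\cL Q_k(t)\|$ uniformly in $k$, and~\eqref{eq:pointwise} gives $\|E_k(t)\|\to0$.
\end{proof}

For almost every tilt, the conclusion that Horning and Townsend obtain for normal operators therefore holds with no dominant eigenspace, and for every block size.

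\subsection{Oversampling and spurious Ritz values}
Let $\Omega$ be the interior of a rectifiable simple closed curve that misses $\lambda(\cL)$. Suppose that the spectral projector~\cite{Kato}
\[
\cP=\frac1{2\pi i}\int_{\partial\Omega}(z\cI-\cL)^{-1}\,dz
\]
has rank $d$, where $1\le d\le m$. Let $Q:\CC^d\to\cH$ be an orthonormal basis of its range, and let $L=Q^*\cL Q$. The matrix $L$ may be defective. The \emph{Ritz subspace for $\Omega$} is $\range(Q_kP_k)$, where $P_k$ is the spectral projector of $L_k$ for $\Omega$.

\begin{theorem}\label{thm:over}
Suppose that $\cP F$ has rank $d$ and that, for some $\gamma\in(0,1)$,
\begin{equation}\label{eq:dominant}
\rho\bigl((\cI-\cP)\cB_{t_0}\bigr)<\gamma\min_{z\in\lambda(L)}|s_{t_0}(z)|.
\end{equation}
If $d<m$, suppose also that one of the cases of Lemma~\ref{lem:bounded} applies. Then there are $\tau_1,k_0,C>0$ with the following property. If $\tau\le\tau_1$, $k\ge k_0$, and $t$ is uniform on $D(t_0,\tau)$, then with probability at least $1-C/(\tau^2k)$,
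\begin{itemize}
\item[1)] $L_k$ has exactly $d$ eigenvalues in $\Omega$, counted with multiplicity, and none on $\partial\Omega$,
\item[2)] the Ritz subspace for $\Omega$ has an orthonormal basis $\tilde Q$ with $\|\tilde Q-Q\|+\|\cL(\tilde Q-Q)\|\le C\gamma^k$, and
\item[3)] the matrix $\tilde L=\tilde Q^*\cL\tilde Q$ satisfies, for all $\epsilon>0$,
\[
\lambda_\epsilon(\tilde L)\subset\lambda_{\sqrt{\epsilon^2+C\gamma^{2k}}}(\cL),\qquad\lambda_\epsilon(L)\subset\lambda_{\epsilon+C\gamma^k}(\tilde L).
\]
\end{itemize}
If $d=m$, then 1)--3) hold for all $k\ge k_0$ and every $t\in D(t_0,\tau_1)$, including $t=t_0$.
\end{theorem}
\begin{proof}
Choose $r$ with $\rho((\cI-\cP)\cB_{t_0})<\gamma r$ and $r<\min_{\lambda(L)}|s_{t_0}|$. If $d=m$, then case (c) of Lemma~\ref{lem:bounded} holds with this $r$ and $\Pi=\cP$. So in all cases $\|\cL Q_k\|\le\Lambda$ near $t_0$. Below, implied constants are independent of $k$ and of $t$ in a sufficiently small disk $D(t_0,\tau_1)$.

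We begin with the usual estimate for subspace iteration. By~\eqref{eq:powers},
\[
\|\cB_t^k(\cI-\cP)\|=O((\gamma r)^k),\qquad\|s_t(L)^{-k}\|=O(r^{-k}).
\]
Choose $X\in\CC^{m\times d}$ with $\cP FX=Q$. Since $\cB_tQ=Qs_t(L)$,
\[
\cB_t^kFXs_t(L)^{-k}=Q+\Delta,\qquad\Delta=\cB_t^k(\cI-\cP)FXs_t(L)^{-k}.
\]
As $\cL\cB_t$ is bounded, $\|\Delta\|+\|\cL\Delta\|=O(\gamma^k)$. Write $Q+\Delta=Q_kY$. Then $Y^*Y=I+O(\gamma^k)$, and $\cL Q=QL$ gives
\begin{equation}\label{eq:intertwine}
L_kY-YL=Q_k^*(\cL\Delta-\Delta L),\qquad E_kY=(\cI-Q_kQ_k^*)(\cL\Delta-\Delta L).
\end{equation}
Both right-hand sides are $O(\gamma^k)$.

Let $K=\max_{z\in\partial\Omega}\|(z\cI-\cL)^{-1}\|$, and consider the event $\|E_k\|\le1/(2K)$. By~\eqref{eq:tail}, it fails with probability $O(1/(\tau^2k))$. If $d=m$, then for large $k$ the matrix $Y$ is square with a uniformly bounded inverse. In that case~\eqref{eq:intertwine} gives $E_k=O(\gamma^k)$, and the event holds for every $t\in D(t_0,\tau_1)$. It remains to prove 1)--3) on this event.

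For $0\le\theta\le1$, put $\cL_\theta=\cL-\theta E_kQ_k^*$. By a Neumann series, the resolvent of $\cL_\theta$ exists on $\partial\Omega$, has norm at most $2K$ there, and is norm continuous in $\theta$. The spectral projectors of $\cL_\theta$ for $\Omega$ are thus norm continuous, so they all have rank $d$. From $\cL_1Q_k=Q_kL_k$ we obtain, for $z\in\partial\Omega$,
\[
\|(zI-L_k)^{-1}\|\le2K,\qquad Q_k(zI-L_k)^{-1}=(z\cI-\cL_1)^{-1}Q_k.
\]
Integrating the second relation shows that $P_k$ has rank at most $d$. Moreover,
\[
P_kY-Y=\frac1{2\pi i}\int_{\partial\Omega}(zI-L_k)^{-1}(L_kY-YL)(zI-L)^{-1}\,dz=O(\gamma^k).
\]

Put $Z=Q_kP_kY$. Then $Z-Q=\Delta+Q_k(P_kY-Y)$, so $\|Z-Q\|+\|\cL(Z-Q)\|=O(\gamma^k)$. For large $k$, both $Z$ and $P_k$ therefore have rank $d$, which proves 1). The basis $\tilde Q=Z(Z^*Z)^{-1/2}$ satisfies 2). It follows that $\cL\tilde Q-\tilde Q\tilde L=O(\gamma^k)$ and $\tilde L-L=O(\gamma^k)$. The first estimate and Lemma~\ref{lem:residual} give the first inclusion in 3), and the second estimate gives the second inclusion.
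\end{proof}

Condition~\eqref{eq:dominant} is the gap at position $d$ that the filter is designed to create. No gap at position $m$ is assumed. The separation of wanted from unwanted Ritz values, which is a hypothesis in~\cite{JS}, is here a consequence of Theorem~\ref{thm:main}.

\section{Sharpness}\label{sec:sharp}
Example~\eqref{eq:example} shows that the tilt cannot simply be omitted. It also shows that the failure probability in Theorem~\ref{thm:over} has the right order in $k$. With a tilt, the second Ritz value in that example is
\[
\frac{1+9q}{1+q},\qquad q=\left|\frac{1+9t}{1+t}\right|^{2k}.
\]
It lies in the search region exactly when $1/3<q<3$. The function $\log|(1+9t)/(1+t)|$ vanishes at $t=0$ and has nonzero gradient there. So on any fixed disk $D(0,\tau)$, this event has probability at least a positive constant times $1/k$.

\subsection{A matching lower bound}
The rate in Theorem~\ref{thm:main} is attained by the distance from the Ritz values to the spectrum, even for Hermitian matrices.

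\begin{theorem}\label{thm:lower}
Let $s$ be any filter as in~\eqref{eq:filter}, let $0<\tau\le1/4$, and let $m,n,k$ be positive integers with $\max\{m,15\}\le n\le\tau k$. There are a real diagonal matrix $\cL$ with $\|\cL\|\le1$ and a starting block $F$ with $m$ columns for which the following holds. If $t$ is uniform on $D(0,\tau)$, then with probability at least $m/n$ some eigenvalue $\mu$ of $L_k$ satisfies
\[
\dist(\mu,\lambda(\cL))\ge\frac1{16}\sqrt{\frac n{\tau k}}.
\]
\end{theorem}
\begin{proof}
Put $h=\sqrt{n/(15\tau k)}<1/3$. Let $X$ be the intersection of $[-1,1]$ with a real translate of $h\mathbb Z$ that avoids the zeros and poles of $s$, and let $A={\rm diag}(x)_{x\in X}$. For $0\le j<n$, define $f_j\in\CC^X$ by
\[
f_j(x)=s(x)^{-k}\exp\bigl(-2k\tau x^2+jx/(2h)\bigr).
\]
The Rayleigh quotient $\mu_j(t)$ of $s_t(A)^kf_j$ is the mean of $x\in X$ with respect to the weights
\[
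\omega_j(x)=\exp\bigl(k\psi(x)+jx/h\bigr),\qquad\psi(x)=\log|1+tx|^2-4\tau x^2.
\]
We claim that for every $|t|\le\tau$ there is a $j$ with $\dist(\mu_j(t),X)\ge h/4$.

On $[-1,1]$ we have $|1+tx|\ge3/4$. The first and second derivatives of $\log|1+tx|^2$ are thus at most $8\tau/3$ and $32\tau^2/9\le\tau$ in modulus. Hence $-9\tau\le\psi''\le-7\tau$, and $\psi'(x_*)=0$ for some $|x_*|\le1/3$. Let $y$ be the point of $X$ in $[x_*,x_*+h)$. Then $y+h\in X$. With $g(x)=k(\psi(x+h)-\psi(x))$, we have
\[
0\ge g(y)\ge-\tfrac{27}2k\tau h^2=-\tfrac9{10}n\ge-(n-1).
\]
Choose $j\in\{0,\dots,n-1\}$ with $|g(y)+j|\le1/2$.

Now $\omega_j(x+h)/\omega_j(x)=e^{g(x)+j}$ and $g(x+h)-g(x)\le-7k\tau h^2\le-7$. So the weights at $y$ and $y+h$ differ by a factor of at most $e^{1/2}$, and each step away from this pair multiplies the weight by at most $e^{-13/2}$. Rescale so that $\omega_j(y)+\omega_j(y+h)=1$. The total weight is then at least $1$, and
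\[
\bigl|\mu_j(t)-y-\tfrac h2\bigr|\le h\Bigl(\tfrac12\tanh\tfrac14+\sum_{i\ge1}\bigl(i+\tfrac12\bigr)e^{-13i/2}\Bigr)\le\frac h4.
\]
This proves the claim.

The $n$ sets $\{t\in D(0,\tau):\dist(\mu_j(t),X)\ge h/4\}$ therefore cover the disk. After making them disjoint and keeping the $m$ largest, we find indices $j_1,\dots,j_m$ whose sets cover at least the fraction $m/n$ of its area. Let $\cL$ be the direct sum of $m$ copies of $A$, and let the $i$th column of $F$ be $f_{j_i}$, placed in the $i$th copy. The eigenvalues of $L_k$ are $\mu_{j_1}(t),\dots,\mu_{j_m}(t)$, and $h/4\ge\frac1{16}\sqrt{n/(\tau k)}$.
\end{proof}

For a Hermitian matrix,~\eqref{eq:inclusion} forces every Ritz value to lie within $\eta$ of the spectrum. Taking $\delta=m/n$ and $\Lambda=1$, we see that~\eqref{eq:eta2} is optimal up to a factor of $32$, jointly in $m$, $k$, $\tau$, and $\delta$, throughout the range of Theorem~\ref{thm:lower}. When $n=m$, the proof shows that no tilt in the disk escapes the lower bound.

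\subsection{Failure of almost sure convergence for non-normal operators}
The last result shows that Theorem~\ref{thm:normal} does not extend to all bounded operators. The starting vector is an irregular vector in the sense of Beauzamy~\cite{Beauzamy}, up to the choice of thresholds, and is found by the usual Baire category argument.

\begin{theorem}\label{thm:irregular}
For every filter $s$ as in~\eqref{eq:filter}, there are a bounded operator $\cL$, a starting block with one column, and $\tau,\epsilon>0$ such that, for every $|t|\le\tau$, the Ritz value $L_k(t)$ lies outside $\lambda_{2\epsilon}(\cL)$ for infinitely many $k$.
\end{theorem}
\begin{proof}
Since $s$ has degree $\ell\ge2$, there are distinct $a,b_0\in\CC$ with $s(a)=s(b_0)\notin\{0,\infty\}$. Let $J$ be the backward shift on $\ell^2(\mathbb N)$, and put $\cA=a\cI+\epsilon J$. Choose $0<\epsilon\le|a-b_0|/20$ so small that no node lies within $\epsilon$ of $a$ or $b_0$ and $\|s(\cA)-s(a)\cI\|<|s(a)|/2$. In particular, $s(\cA)$ is invertible.

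By the open mapping theorem, there are $a_1$ and $b$ with
\[
|a_1-a|<\epsilon,\qquad|b-b_0|<\epsilon,\qquad|s(a)|<|s(b)|<|s(a_1)|.
\]
Set $\cC_t=s_t(\cA)/s_t(b)$. For some $\tau>0$ and $q<1$, and all $|t|\le\tau$, we have $s_t(b)\ne0$ and
\[
\|\cC_t\|\le2,\qquad|s_t(a)|\le q|s_t(b)|,\qquad|s_t(b)|\le q|s_t(a_1)|.
\]

On the span of the first $n$ coordinate vectors, $\cC_t$ is the sum of the scalar $s_t(a)/s_t(b)$ and a nilpotent matrix of norm at most $3$. Hence $\|\cC_t^kg\|\to0$, uniformly in $t$, for finitely supported $g$. The point $a_1$ is an eigenvalue of $\cA$. If $e$ is a corresponding eigenvector, however small, then $\|\cC_t^k(g+e)\|\to\infty$ uniformly in $t$. For each $n$, the sets
\[
\bigcup_{k\ge n}\Bigl\{g:\max_{|t|\le\tau}\|\cC_t^kg\|<1\Bigr\},\qquad\bigcup_{k\ge n}\Bigl\{g:\min_{|t|\le\tau}\|\cC_t^kg\|>1\Bigr\}
\]
are therefore open and dense. By Baire's theorem, some $g$ belongs to all of them. For each $|t|\le\tau$, the sequence $\|\cC_t^kg\|$ crosses the level $1$ upward infinitely often. Since $\|\cC_t\|\le2$, it lies in $[1,2]$ infinitely often.

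Take $\cL=b\oplus\cA$ on $\CC\oplus\ell^2(\mathbb N)$ and $F=(1,g)$. The $k$th iterate is a multiple of $(1,\cC_t^kg)$. Whenever $1\le\|\cC_t^kg\|\le2$, the Ritz value has the form
\[
\mu=\alpha b+(1-\alpha)y,\qquad\tfrac15\le\alpha\le\tfrac12,\qquad|y-a|\le\epsilon.
\]
It lies within $\epsilon$ of $\alpha b_0+(1-\alpha)a$, so $|\mu-a|\ge3\epsilon$ and $|\mu-b|\ge8\epsilon$. Thus $\|(\mu\cI-\cL)^{-1}\|\le1/(2\epsilon)$, which means that $\mu\notin\lambda_{2\epsilon}(\cL)$.
\end{proof}

\section*{Conclusions}
With one random tilt of the quadrature weights, pseudospectral inclusion for FEAST no longer depends on convergence to an invariant subspace. As long as $\|\cL Q_k\|$ stays bounded, the inclusion holds with any prescribed probability less than one, up to an error of order $\sqrt{m/k}$, and this order is sharp. For normal operators the error tends to zero almost surely.

Two questions are left open. For unbounded operators outside the cases of Lemma~\ref{lem:bounded}, we have not bounded $\|\cL Q_k\|$; there Theorem~\ref{thm:main} is an a posteriori estimate, and only the resolvent form in Corollary~\ref{cor:resolvent} is a priori. In addition, the argument uses the exact polynomial dependence of the iterates on $t$, so it does not account for rounding errors or inexact solves.

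\begin{thebibliography}{99}\small
\bibitem{BGS} J.~Banks, J.~Garza-Vargas, and N.~Srivastava, \emph{Global convergence of Hessenberg shifted QR III: Approximate Ritz values via shifted inverse iteration}, arXiv:2205.06804.
\bibitem{Beauzamy} B.~Beauzamy, \emph{Introduction to Operator Theory and Invariant Subspaces}, North-Holland, 1988.
\bibitem{CT} M.~J. Colbrook and A.~Townsend, \emph{Avoiding discretization issues for nonlinear eigenvalue problems}, arXiv:2305.01691.
\bibitem{GGO} J.~Gopalakrishnan, L.~Grubi\v{s}i\'c, and J.~Ovall, \emph{Spectral discretization errors in filtered subspace iteration}, Math. Comp., 89 (2020), pp.~203--228.
\bibitem{GP} J.~Gopalakrishnan and G.~Pinochet-Soto, \emph{Reliable eigenspace error estimation using source error estimators}, arXiv:2601.08051.
\bibitem{GH} P.~Griffiths and J.~Harris, \emph{Principles of Algebraic Geometry}, Wiley, 1978.
\bibitem{HT} A.~Horning and A.~Townsend, \emph{FEAST for differential eigenvalue problems}, SIAM J. Numer. Anal., 58 (2020), pp.~1239--1262; arXiv:1901.04533.
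\bibitem{JL} Z.~Jia and T.~Liu, \emph{A refined CJ--SS--RR method with a reliable removal approach of spurious Ritz values for the Hermitian eigenvalue problem}, arXiv:2605.12846.
\bibitem{JS} Z.~Jia and G.~W. Stewart, \emph{An analysis of the Rayleigh--Ritz method for approximating eigenspaces}, Math. Comp., 70 (2001), pp.~637--647.
\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KPT} J.~Kestyn, E.~Polizzi, and P.~T.~P. Tang, \emph{FEAST eigensolver for non-Hermitian problems}, SIAM J. Sci. Comput., 38 (2016), pp.~S772--S799.
\bibitem{Kramer} L.~Kr\"amer, E.~Di~Napoli, M.~Galgon, B.~Lang, and P.~Bientinesi, \emph{Dissecting the FEAST algorithm for generalized eigenproblems}, J. Comput. Appl. Math., 244 (2013), pp.~1--9.
\bibitem{KLRSS} D.~Kressner, Y.~Liu, J.~E. Roman, M.~Shao, and N.~Shao, \emph{Linear convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue problems}, arXiv:2606.13357.
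\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski, \emph{Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~1094--1122.
\bibitem{Miura} U.~Miura, \emph{Non-Hermitian Krylov geometry and complexity from the two-dimensional Toda--Arnoldi correspondence}, arXiv:2608.04850.
\bibitem{Polizzi} E.~Polizzi, \emph{Density-matrix-based algorithm for solving eigenvalue problems}, Phys. Rev. B, 79 (2009), 115112.
\bibitem{Shao} N.~Shao, \emph{Stabilizing the Rayleigh--Ritz procedure by randomization}, arXiv:2604.01037.
\bibitem{TP} P.~T.~P. Tang and E.~Polizzi, \emph{FEAST as a subspace iteration eigensolver accelerated by approximate spectral projection}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~354--390.
\bibitem{TT} K.-C. Toh and L.~N. Trefethen, \emph{Calculation of pseudospectra by the Arnoldi iteration}, SIAM J. Sci. Comput., 17 (1996), pp.~1--15.
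\bibitem{TE} L.~N. Trefethen and M.~Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.
\end{thebibliography}
\end{document}
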